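# A Short Proof of the Modulus of Continuity Bound for Ising Models under Huber's Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Srinivasan, Balakrishnan and Ravikumar showed that if two zero-field Ising models in the high temperature regime are within total variation distance $\epsilon$, then corresponding rows of their interaction matrices are within Euclidean distance $O(\epsilon\sqrt{\log(2/\epsilon)})$, whatever the number of nodes. We give a short, self-contained proof that uses one bounded test function and a random erasure of edges. It needs neither concentration of measure nor strong convexity. It also yields the stronger bound $4e^{4\omega}\epsilon$ for any two zero-field models of width at most $\omega$, with no high temperature condition. For zero-field models with known bounds on the degree and the width, the same test functions give an exhaustive-search estimator whose error due to contamination is $O(e^{4\omega}\epsilon)$.

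## 1 Introduction

Ising models describe pairwise interactions between binary variables, and a basic statistical task is to recover these interactions from samples. When the data contain outliers, a standard formulation is Huber's contamination model [12], in which samples are drawn from

$$\mathbb P_\epsilon=(1-\epsilon)\mathbb P_{\theta^*}+\epsilon Q. \tag{1}$$

Here $\mathbb P_{\theta^*}$ is the model of interest and $Q$ is arbitrary. Two models within total variation (TV) distance $\epsilon$ can produce the same mixture. The attainable accuracy is therefore limited by the *modulus of continuity*, the largest parameter distance between two such models [4, 9].

The central theorem of Prasad et al. [13, Theorem 1] bounds this modulus independently of the dimension. For zero-field models satisfying the high temperature condition (4) below with constant $\alpha$, and for $\epsilon\in(0,1]$, it states that

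$$d_{\rm TV}(\mathbb P_{\theta^{(1)}},\mathbb P_{\theta^{(2)}})\le\epsilon\quad\Longrightarrow\quad\max_{i}\|\theta^{(1)}(i)-\theta^{(2)}(i)\|_2\le C(\alpha)\,\epsilon\sqrt{\log(2/\epsilon)}, \tag{2}$$

where $\theta(i)$ is the $i$-th row of $\theta$. For $\epsilon\le1/2$ one may equivalently write $\log(1/\epsilon)$.

**Contributions.**

- We prove (2) from first principles. The entire argument is contained in Appendices A and B.1.
- The same proof removes the logarithm and replaces the high temperature condition by an arbitrary bound on the width (Theorem 1). The resulting linear dependence on $\epsilon$ is optimal (Lemma 1).
- As an application, we obtain a robust estimator for zero-field models with known degree and width bounds (Theorem 2).

### 1.1 Related Work

**The earlier proof.** The only previous proof of (2) that we know is the one in [13]. It bounds the gradient of the conditional log-likelihood by a coupling and a tail estimate, and then passes to the parameters by strong convexity. These steps import two substantial results: a sub-Gaussian tail bound for high temperature models (see Götze et al. [11]) and a variance lower bound for linear forms due to Dagan et al. [5]. Our proof imports neither. The first becomes unnecessary, and a zero-field variance bound is a by-product of Lemma 2.

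**Other work on learning Ising models.** Under the high temperature condition, Diakonikolas et al. [8] give a polynomial-time robust estimator for zero-field models with Frobenius error $O(\epsilon\log(1/\epsilon))$. They use concentration and anti-concentration of quadratic forms. Their norm is stronger and their dependence on $\epsilon$ is weaker, so their bound is not comparable with ours. Daskalakis et al. [6] study estimation in TV distance from uncontaminated samples, including for models of bounded width.

**Sources of our tools.** The random erasure is the Edwards–Sokal coupling [10] with the Fortuin–Kasteleyn representation. The closest precedent for our use of it is Chang [2], who applies the classical Littlewood–Offord theorem to the isolated vertices of this coupling to obtain small-ball bounds for Ising models of bounded width. We apply Khintchine's inequality to the same vertices. Since we only seek a first moment, we need only the probability that a single vertex is isolated.

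The residual in our test function comes from pseudo-likelihood estimation [1, 3]. Testing against the sign of a difference is the idea behind the Scheffé and Yatracos estimators [7, 14]. Our contribution is to combine these tools into a proof of (2). To our knowledge, the linear bound is new.

### 1.2 Background and Notation

Let $p\ge2$, and let $\theta$ be a real symmetric $p\times p$ matrix with zero diagonal. As in [13], all models have zero external field:

$$\mathbb P_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_{j<l}\theta_{jl}x_jx_l\Big),\qquad x\in\{-1,+1\}^p. \tag{3}$$

The *width* of the model is $\omega(\theta)=\max_i\|\theta(i)\|_1$. The *high temperature condition* with constant $\alpha\in(0,1)$ is

$$\omega(\theta)\le1-\alpha. \tag{4}$$

We write $\mathbb E_\theta$ for expectation over $X\sim\mathbb P_\theta$, and $X_{-i}$ for $X$ with its $i$-th coordinate removed. Directly from (3),

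$$\mathbb E_\theta[X_i\mid X_{-i}]=\tanh\langle\theta(i),X\rangle. \tag{5}$$

We set $\operatorname{sgn}(0)=0$ and $d_{\rm TV}(\mathbb P,\mathbb P')=\frac12\sum_x|\mathbb P(x)-\mathbb P'(x)|$. Thus $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P'}f|\le2\|f\|_\infty\,d_{\rm TV}(\mathbb P,\mathbb P')$ for every $f$. The symbol $\lesssim$ hides a universal constant.

## 2 Bounds on the Modulus of Continuity

Our main result places no restriction on the underlying graphs or on the signs of the interactions.

**Theorem 1.** *Let $\mathbb P_{\theta^{(1)}}$ and $\mathbb P_{\theta^{(2)}}$ be zero-field Ising models on $p$ nodes, each of width at most $\omega$. Then*

$$\|\theta^{(1)}(i)-\theta^{(2)}(i)\|_2\le4e^{4\omega}\,d_{\rm TV}(\mathbb P_{\theta^{(1)}},\mathbb P_{\theta^{(2)}})\qquad\text{for all }i\in[p].$$

Under (4), a TV distance of at most $\epsilon$ gives a parameter distance of at most $4e^4\epsilon$. Since $\log(2/\epsilon)\ge\log2$, this proves (2) in full, with a constant that does not depend on $\alpha$.

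The proof, given in Appendix B.1, compares the two models on the function

$$f^i_{u,w}(x)=\big(x_i-\tanh\langle w,x\rangle\big)\operatorname{sgn}\langle u-w,x\rangle, \tag{6}$$

with $u=\theta^{(1)}(i)$ and $w=\theta^{(2)}(i)$. Its mean is zero under the second model and at least a multiple of $\|u-w\|_2$ under the first.

The likelihood argument of [13] amounts to using $\langle u-w,x\rangle$ in place of its sign. That linear form has tails which must be controlled, and this is where both the logarithm and condition (4) enter. The function (6) is bounded by $2$, so no tail estimate is needed.

A single edge shows that the form of Theorem 1 cannot be improved. Part (a) below is essentially [13, Lemma 1].

**Lemma 1.** *Fix $\omega>0$ and $p\ge2$.*

*(a) For every $\epsilon\in(0,\omega/2]$, there are two models of width at most $\omega$, within TV distance $\epsilon$, whose first rows are at Euclidean distance $2\epsilon$.*

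*(b) The factor $4e^{4\omega}$ in Theorem 1 cannot be replaced by anything smaller than $e^{2\omega}/2$.*

**Beyond high temperature.** For models of width at most $\omega$ and degree at most $d$, Theorem 3 of [13] gives the bound $\min\{\sqrt\epsilon,\epsilon\sqrt d\}\,\omega e^{O(\omega)}$. It gives the same bound with $k$ in place of $d$ for graphs with at most $k$ edges. The prefactor $\omega$ there should be read as $\max\{1,\omega\}$, as Lemma 1(a) shows when $\omega\to0$. Theorem 1 implies both bounds and removes their dependence on $d$ and $k$.

## 3 Robust Estimation via Sign Tests

The functions (6) are bounded, so their ordinary sample means are already robust to outliers. This suggests an estimator. Given a degree bound $1\le d<p$, a width bound $\omega$ and a resolution $\gamma>0$, define the finite set

$$\mathcal N_i=\big\{w\in(\gamma/d)\mathbb Z^p:\ w_i=0,\ \|w\|_0\le d,\ \|w\|_1\le\omega\big\},$$

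where $\|w\|_0$ counts nonzero entries. With $\widehat{\mathbb E}$ denoting the sample mean, let

$$\widehat\theta(i)\in\operatorname*{argmin}_{w\in\mathcal N_i}\ \max_{u\in\mathcal N_i}\ \widehat{\mathbb E}f^i_{u,w}. \tag{7}$$

**Theorem 2.** *Let $\mathbb P_{\theta^*}$ be a zero-field Ising model of degree at most $d$ and width at most $\omega$, and let $\delta\in(0,1)$. Given $n$ independent samples from (1), with probability at least $1-\delta$ the estimator (7) satisfies, for all $i\in[p]$,*

$$\|\widehat\theta(i)-\theta^*(i)\|_2\le e^{4\omega}\left(16\epsilon+5\gamma+12\sqrt{\frac{2d\log(p+2\omega dp/\gamma)+\log(2p/\delta)}{n}}\right).$$

With $\gamma=1/n$, the estimator requires no knowledge of $\epsilon$ or $\delta$, and

$$\max_i\|\widehat\theta(i)-\theta^*(i)\|_2\lesssim e^{4\omega}\left(\epsilon+\sqrt{\frac{d\log((1+\omega)pn)+\log(1/\delta)}{n}}\right).$$

Graphs with at most $k$ edges are covered by taking $d=\min\{k,p-1\}$.

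To compare with [13, Theorem 2], assume (4) and take $\omega=1$ and $\gamma=\max\{\epsilon,\log(1/\delta)/n\}$. Up to constants and the usual confidence term $\sqrt{\log(1/\delta)/n}$, we recover the rate given there, with $\epsilon$ in place of $\epsilon\sqrt{\log(1/\epsilon)}$. Our estimator is a different one, in that it has no robust univariate mean subroutine. The proof of Theorem 2 is in Appendix C.

## 4 Discussion

For zero-field models, a dimension-free modulus in the row-wise Euclidean norm follows from bounded width alone. Two questions are left open here. The best exponential factor in Theorem 1 lies between $e^{2\omega}$ and $e^{4\omega}$, and we have not determined it. Also, (7) searches a set whose size is exponential in $d$, and we do not know whether its guarantee can be attained in polynomial time.

## A A First Moment Property of Ising Models

We first recall Khintchine's inequality and its classical proof. Let $S=\sum_ja_j\xi_j$, where the $\xi_j$ are independent uniform signs. Then $\mathbb ES^2=\|a\|_2^2$ and $\mathbb ES^4=3\|a\|_2^4-2\sum_ja_j^4\le3\|a\|_2^4$. Hölder's inequality gives $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$, and so

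$$\mathbb E|S|\ge\tfrac12\|a\|_2. \tag{8}$$

The next lemma transfers this bound to Ising models.

**Lemma 2.** *If $\omega(\theta)\le\omega$, then for every $v\in\mathbb R^p$,*

$$\mathbb E_\theta|\langle v,X\rangle|\ge\tfrac12e^{-2\omega}\|v\|_2.$$

*Proof.* For each pair of vertices $b=\{j,l\}$, let $g_b(x)=\exp(\theta_{jl}x_jx_l)$, and let $m_b=\exp(-|\theta_{jl}|)$ be its minimum value. Draw $X\sim\mathbb P_\theta$. Given $X$, erase each pair $b$ independently with probability

$$\frac{m_b}{g_b(X)}\in\big[e^{-2|\theta_{jl}|},\,1\big].$$

Let $F$ be the set of surviving pairs, and let $I$ be the set of vertices that belong to no pair in $F$. Multiplying the erasure probabilities at a vertex $j$ and averaging over $X$, we get

$$\Pr(j\in I)\ge e^{-2\|\theta(j)\|_1}\ge e^{-2\omega}. \tag{9}$$

Since $\mathbb P_\theta(x)=Z(\theta)^{-1}\prod_bg_b(x)$, the joint law of $X$ and $F$ is

$$\Pr(X=x,\ F=A)=\frac1{Z(\theta)}\prod_{b\notin A}m_b\prod_{b\in A}\big(g_b(x)-m_b\big).$$

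The right-hand side does not involve $x_j$ if $j$ belongs to no pair in $A$. Hence, given $F$, the spins $(X_j)_{j\in I}$ are independent uniform signs, and they are independent of the other spins.

Let $v_I$ be the vector with entries $v_j\mathbb I\{j\in I\}$. Put $S=\langle v_I,X\rangle$ and $R=\langle v-v_I,X\rangle$. Then

$$\mathbb E|\langle v,X\rangle|\overset{(i)}{=}\mathbb E\,\frac{|R+S|+|R-S|}{2}\ \ge\ \mathbb E|S|\overset{(ii)}{\ge}\tfrac12\mathbb E\|v_I\|_2\overset{(iii)}{\ge}\tfrac12\|\mathbb Ev_I\|_2\overset{(iv)}{\ge}\tfrac12e^{-2\omega}\|v\|_2.$$

Step (i) holds because $(R,S)$ and $(R,-S)$ have the same law given $F$. Step (ii) is (8), applied given $F$. Step (iii) is Jensen's inequality. Step (iv) follows from (9), since the $j$-th entry of $\mathbb Ev_I$ is $v_j\Pr(j\in I)$. $\square$

## B Proofs of Results in Section 2

### B.1 Proof of Theorem 1

*Proof.* Fix $i$ and set $\tau=\tanh\omega$. Consider vectors $u,w$ with $u_i=w_i=0$ and $\|u\|_1,\|w\|_1\le\omega$. The forms $\langle u,x\rangle$ and $\langle w,x\rangle$ do not involve $x_i$. Conditioning on $X_{-i}$ and using (5), we find that for every $\theta$,

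$$\mathbb E_\theta f^i_{u,w}=\mathbb E_\theta\Big[\big(\tanh\langle\theta(i),X\rangle-\tanh\langle w,X\rangle\big)\operatorname{sgn}\langle u-w,X\rangle\Big]. \tag{10}$$

Both forms take values in $[-\omega,\omega]$, where $|\tanh|\le\tau$ and $\tanh'\ge1-\tau^2$. Therefore $|f^i_{u,w}|\le1+\tau$, and

$$\big(\tanh\langle u,x\rangle-\tanh\langle w,x\rangle\big)\operatorname{sgn}\langle u-w,x\rangle\ge(1-\tau^2)\,|\langle u-w,x\rangle|. \tag{11}$$

Now take $u=\theta^{(1)}(i)$, $w=\theta^{(2)}(i)$ and $f=f^i_{u,w}$. By (10), $\mathbb E_{\theta^{(2)}}f=0$. Consequently,

$$2(1+\tau)\,d_{\rm TV}(\mathbb P_{\theta^{(1)}},\mathbb P_{\theta^{(2)}})\ \ge\ \mathbb E_{\theta^{(1)}}f\overset{(i)}{\ge}(1-\tau^2)\,\mathbb E_{\theta^{(1)}}|\langle u-w,X\rangle|\overset{(ii)}{\ge}\frac{1-\tau^2}{2}\,e^{-2\omega}\|u-w\|_2,$$

where (i) combines (10) and (11), and (ii) is Lemma 2. Rearranging and using $1/(1-\tau)=(1+e^{2\omega})/2\le e^{2\omega}$ proves the theorem. $\square$

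### B.2 Proof of Lemma 1

*Proof.* The model whose only edge is $\{1,2\}$, with weight $s$, has mass function $2^{-p}(1+x_1x_2\tanh s)$. Two such models with weights $s$ and $t$ are at TV distance $\frac12|\tanh s-\tanh t|$, and their first rows are at distance $|s-t|$.

For (a), take $s=2\epsilon$ and $t=0$. For (b), take $s=\omega$ and let $t\uparrow\omega$. The ratio of the row distance to the TV distance tends to $2\cosh^2\omega\ge e^{2\omega}/2$. $\square$

## C Proofs of Results in Section 3

### C.1 Proof of Theorem 2

*Proof.* We first compare the sample means of the test functions with their means under $\mathbb P_{\theta^*}$, and then estimate the latter as in Appendix B.1.

**Bounding the deviations.** A member of $\mathcal N_i$ is specified by $d$ coordinates containing its support, together with one of at most $1+2\omega d/\gamma$ values for each. Hence $|\mathcal N_i|\le M:=(p+2\omega dp/\gamma)^d$.

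Each $f^i_{u,w}$ takes values in $[-2,2]$, so its means under $\mathbb P_\epsilon$ and $\mathbb P_{\theta^*}$ differ by at most $4\epsilon$. By Hoeffding's inequality, its sample mean deviates from its mean under $\mathbb P_\epsilon$ by more than $t$ with probability at most $2e^{-nt^2/8}$. A union bound over at most $pM^2$ functions shows that, with probability at least $1-\delta$,

$$\big|\widehat{\mathbb E}f^i_{u,w}-\mathbb E_{\theta^*}f^i_{u,w}\big|\le\eta:=4\epsilon+\sqrt{\frac{8\log(2pM^2/\delta)}{n}}\qquad\text{for all }i\in[p],\ u,w\in\mathcal N_i. \tag{12}$$

**Bounding the population means.** Fix $i$. Round each entry of $\theta^*(i)$ toward zero to a multiple of $\gamma/d$, and call the result $w^\circ$. Then $w^\circ\in\mathcal N_i$ and $\|w^\circ-\theta^*(i)\|_1\le\gamma$.

Apply (10) with $\theta=\theta^*$. Since $\tanh$ is $1$-Lipschitz, replacing $\tanh\langle\theta^*(i),X\rangle$ there by $\tanh\langle w^\circ,X\rangle$ changes the value by at most $\gamma$. Hence, for all $u,w\in\mathcal N_i$,

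$$\mathbb E_{\theta^*}f^i_{u,w^\circ}\le\gamma,\qquad\mathbb E_{\theta^*}f^i_{w^\circ,w}\ge\tfrac12e^{-4\omega}\|w^\circ-w\|_2-\gamma. \tag{13}$$

The second inequality uses (11), Lemma 2 and $1-\tanh^2\omega\ge e^{-2\omega}$.

**Combining the bounds.** On the event (12),

$$\tfrac12e^{-4\omega}\|w^\circ-\widehat\theta(i)\|_2-\gamma-\eta\overset{(i)}{\le}\max_{u\in\mathcal N_i}\widehat{\mathbb E}f^i_{u,\widehat\theta(i)}\overset{(ii)}{\le}\max_{u\in\mathcal N_i}\widehat{\mathbb E}f^i_{u,w^\circ}\overset{(iii)}{\le}\gamma+\eta.$$

Steps (i) and (iii) use (12) and (13), with the choice $u=w^\circ$ in (i). Step (ii) is the definition (7). It follows that

$$\|\widehat\theta(i)-\theta^*(i)\|_2\le4e^{4\omega}(\gamma+\eta)+\gamma\le e^{4\omega}(5\gamma+4\eta).$$

Substituting the values of $\eta$ and $M$, and using $4\sqrt8\le12$, gives the stated bound. $\square$
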